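\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ai}{Ai}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Exact Law of the Manhattan Request Distance under Move to Right in Two-dimensional Poisson Service Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study users and unit-capacity servers placed in the plane by independent Poisson processes with densities $\lambda<\mu$. The Move to Right ({\it MTR}) policy processes users from left to right and gives each the nearest free server on its right, here in Manhattan distance. On a line this policy is an M/M/1 queue. We show that it remains exactly solvable in the plane. At every load $\rho=\lambda/\mu<1$ we obtain the distribution of the request distance, and of the displacement from user to server, in closed form in terms of the Hermite function of order $1/(1-\rho)$. The same distance law is the limit for uniformly placed users and servers in a square. Its mean is asymptotic to $1.102\ldots\,\mu^{-1/2}(1-\rho)^{-1/3}$ as $\rho\to1$. The solution rests on a product form for Poisson networks in which distance is a forward displacement plus an arbitrary nonnegative cross cost. When the total user rate is finite and an integrability condition holds, the steady state consists of two independent Poisson processes restricted by an exclusion rule, and an analogue of Burke's theorem holds.
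\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed service, such as ride-hailing or edge computing, must pair users with servers scattered over a region. Its delay and energy use depend on the \emph{request distance}, the distance from a user to the server it receives. With unlimited server capacity this is a nearest neighbor distance and is easy to compute. With limited capacity, a user who takes a server displaces a second user, who displaces a third, and so the request distances become dependent.

Panigrahy et al.~\cite{P19} resolved this dependence on a line for the Move to Right ({\it MTR}) policy by reading position as time. For Poisson users and unit-capacity Poisson servers with densities $\lambda<\mu$, the network is an M/M/1 queue and the request distance is exponential with mean $1/(\mu-\lambda)$. They close by proposing to carry the analysis of unidirectional policies to two dimensions. The obstacle is that a vertical line sweeping the plane meets a different backlog at every point, and these backlogs interact because users detour sideways.

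We consider distances of the form ``forward displacement plus cross cost''. They arise in two scenarios. The first is a city with a fine grid of one-way avenues and two-way cross streets. A vehicle can reach only users who are downstream of it, and it travels the Manhattan distance. The second is advance booking, where the directed coordinate is time. Each vehicle is offered for a known time and place, and is withdrawn if it has not been booked by then. Each user books the vehicle that can reach it first, and the cross cost is the travel time.

Our main result solves the first scenario. Let $\rho=\lambda/\mu<1$, let $H$ be the Hermite function of order $\nu=1/(1-\rho)$, and let $z_\nu$ be its largest real zero. For Poisson users and unit-capacity Poisson servers in the plane, the Manhattan request distance $D$ of a typical user under MTR satisfies
\begin{equation}\label{eq:main}
\P(D>d)=e^{z_\nu^2-z^2}\,\frac{H'(z)^2-H(z)H''(z)}{H'(z_\nu)^2},
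\qquad z=z_\nu+d\sqrt{\mu-\lambda},\quad d\ge0 .
\end{equation}
At loads $1/2,2/3,3/4,\ldots$ the function $H$ is a Hermite polynomial. For example, at $\rho=1/2$,
\[
\P\big(\sqrt\mu\,D>t\big)=(1+t+t^2/2)\,e^{-t-t^2/2}.
\]

The contributions of this paper are the following.
\begin{enumerate}
\item A product form and a Burke theorem for MTR with Poisson users and servers and an arbitrary cross cost, assuming a finite total user rate and an integrability condition (Theorem~\ref{th:product}).
\item The exact solution of the planar Poisson network in Manhattan distance at every load $\rho<1$: formula \eqref{eq:main} and the joint density of the forward and sideways displacements (Theorem~\ref{th:plane}).
\item Three further results for Manhattan distance.
\begin{itemize}
\item In heavy traffic $D$ has an Airy limit law on the scale $(1-\rho)^{-1/3}$, against the scale $(1-\rho)^{-1}$ on a line (Theorem~\ref{th:heavy}).
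\item Formula \eqref{eq:main} is the limiting empirical distribution for uniform users and servers in a square (Theorem~\ref{th:finite}).
\item The formula extends to geometric server capacities (Corollary~\ref{cor:cap}).
\end{itemize}
\end{enumerate}
The additive form of the distance is essential to the proofs. We make no claim for Euclidean distance or for a fixed capacity greater than one.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:product} proves the product form, and Section~\ref{sec:plane} uses it to solve the planar network. Section~\ref{sec:disc} treats heavy traffic, finite networks and capacities. Section~\ref{sec:con} concludes, and the Appendix contains the deferred proofs.

\section{Related Work}\label{sec:rel}
\noindent\textit{Poisson Matching:} Holroyd et al.~\cite{HPPS} proved tail and moment bounds for invariant matchings of Poisson processes, including the stable matching. Minimal matchings are treated in \cite{HJW}. Abadi and Prabhakar~\cite{AP} connected matching on a line to queues, and \cite{P19} obtained exact request distances on a line with capacities and renewal spacings. The extended version \cite{P20} adds a heuristic for optimal assignment in the plane, evaluated numerically. We know of no earlier exact distance law for a nearest-free-server rule in the plane.

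\noindent\textit{First-Come-First-Served Matching:} When the cross cost takes only the values $0$ and $\infty$, our model is directed FCFS matching \cite{AKRW,Weiss}, which is equivalent to a redundancy queue \cite{Gardner}. Its product form is known. Bonald et al.~\cite{BCM} compute its performance recursively, including for local assignment graphs. Manjrekar~\cite{Manjrekar} gives a product form for spatial FCFS matching with a fixed matching radius and reneging. In these models an acceptable partner is ranked by arrival time alone, whereas here each user trades forward distance against its own cross cost. Our proof adapts the idea of exchanging the positions of matched partners, used by Adan et al.~\cite{ABMW}. The output statement generalizes Burke's theorem \cite{Burke}.

\noindent\textit{Euclidean Bipartite Matching:} In the plane, the order of the optimal cost is due to Ajtai et al.~\cite{AKT}; for sharp asymptotics see \cite{AST,AGGT}. Orders of magnitude for dynamic and online greedy matching are given in \cite{Kanoria,YY}. These works concern total cost under other policies.

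\noindent\textit{Area-tilted Measures:} Our steady state is a two-species exclusion model of Widom--Rowlinson type \cite{WR}. In the plane it reduces to a positive path penalized by its area. The exponent $1/3$ and the squared Airy density are known for such paths \cite{FS,ISV}, as is the method of transforming by a positive eigenfunction. What is new here is that MTR produces such a path exactly, and that this path can be solved at every load.

\section{Technical Preliminaries}\label{sec:prelim}
\subsection{User and server spatial distributions}
A user is a point $(t,u)\in\R\times\cU$ and a server is a point $(x,y)\in\R\times\cY$, where $\cU$ and $\cY$ are standard Borel spaces. We call the first coordinate the \emph{abscissa}. Given a measurable \emph{cross cost} $\varphi:\cU\times\cY\to[0,\infty]$, the distance from the user to the server is
\[
x-t+\varphi(u,y)\quad\text{if }x>t,\qquad \infty\quad\text{otherwise}.
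\]
The users $R$ and servers $S$ are independent Poisson processes with intensity measures $dt\,\Lambda(du)$ and $dx\,M(dy)$. We write $|\Lambda|$ and $|M|$ for the total masses. Servers have unit capacity except in Section~\ref{sub:cap}. Ties between finite distances have probability zero and are ignored.

The \emph{planar network} has $\cU=\cY=\R$, $\varphi(u,y)=|u-y|$, $\Lambda(du)=\lambda\,du$ and $M(dy)=\mu\,dy$. Its load is $\rho=\lambda/\mu$.

We use the Mecke formula \cite[Ch.~4]{LP}. For a Poisson process $S$ with intensity measure $\alpha$ and $g\ge0$, it states that $\E\sum_{s\in S}g(s,S\setminus\{s\})=\int\E\,g(s,S)\,\alpha(ds)$. The same holds for $n$-tuples of distinct points, with $\alpha^{\otimes n}$ in place of $\alpha$.

\subsection{Allocation policy}\label{sub:policy}
\noindent{\bf Move to Right:} Users are processed in order of increasing abscissa, and each is assigned the nearest server not yet assigned. A user with no such server at finite distance is unserved and has request distance $\infty$.

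This is well defined if every abscissa has finitely many users to its left and every user has finitely many servers within any finite distance. For such sets let $V_t(R,S)$ be the set of servers not assigned to users with abscissa less than $t$. The following property of greedy assignment is standard.

\begin{lemma}\label{lem:mono}
If $R\subseteq R'$ and $S\supseteq S'$, then $V_t(R',S')\subseteq V_t(R,S)$ for all $t\le\infty$. In particular, adding users or deleting servers cannot shorten any request distance.
\end{lemma}
\begin{proof}
Process the users of $R'$ in order, and let $V'\subseteq V$ be the current free sets. A user outside $R$ only shrinks $V'$. If a user of $R$ takes $s$ from $V$, then either $s\notin V'$, or $s$ is also its nearest server in $V'$ and leaves both sets. In all cases the inclusion persists.
\end{proof}

The planar network has no first user, so we define MTR by a monotone limit in the manner of Loynes~\cite{Loynes}. Put
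\[
V_t=\bigcap_{A\subset R\text{ finite}}V_t(A,S).
\]
For $p=(t,u)\in\R^2$, let $D(p)\le\infty$ be the distance from $p$ to $V_t$. If it is finite, let $\eta(p)$ be the server that attains it. Along any increasing sequence of finite sets $A$ with union $R$, the sets $V_t(A,S)$ eventually agree with $V_t$ on any given bounded region. Hence the request distance of a user $r$ increases to $D(r)$, and if $D(r)<\infty$ its server is eventually $\eta(r)$.

The construction commutes with translations, and placing a user at $p$ does not affect $D(p)$ or $\eta(p)$. By the Mecke formula, the request distance and displacement of a typical user are therefore distributed as $D:=D(0)$ and $\eta(0)$.

\subsection{Hermite functions}
For real $\nu$, the Hermite function $H=H_\nu$ is the solution of
\begin{equation}\label{eq:hermite}
H''-2zH'+2\nu H=0
\end{equation}
with $H_\nu(z)\sim(2z)^\nu$ as $z\to+\infty$. It is entire in $(\nu,z)$ and satisfies $H_\nu'=2\nu H_{\nu-1}$ \cite[Ch.~10]{Lebedev}.

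\begin{lemma}\label{lem:hermite}
For $\nu>1$, $H$ has a largest real zero $z_\nu$. It lies in $(0,\sqrt{2\nu+1})$ and is continuous in $\nu$. Moreover $H'>0$ on $[z_\nu,\infty)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hermite}.
\end{proof}

\section{Steady State of Unidirectional Allocation}\label{sec:product}
In this section $\varphi$ is arbitrary, $|\Lambda|<\infty$, and only users with positive abscissa are present.

\subsection{Notion of completion points}
\begin{define}
A user $(t,u)$ with request distance $d$ has \emph{completion point} $(t+d,u)$. A set $S$ of servers and a finite set $C\subset\R\times\cU$ are \emph{compatible} if $v<x+\varphi(u,y)$ for all $(v,u)\in C$ and $(x,y)\in S$.
\end{define}
In the booking scenario a completion point is the time and place of a pick-up. Compatibility says that no free vehicle could make a pending pick-up earlier. Put
\[
m(u;S)=\inf_{(x,y)\in S}\,[x+\varphi(u,y)],\qquad
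b_C(y)=\max_{(v,u)\in C}\,[v-\varphi(u,y)],\qquad
F(S)=\int m(u;S)\,\Lambda(du),
\]
with $b_\emptyset=-\infty$. A server $(x,y)$ is compatible with $C$ exactly when $x>b_C(y)$.

The \emph{state} $(S_t,C_t)$ is recorded after all users with abscissa at most $t$ have been processed. It consists of the free servers and the completion points with abscissa greater than $t$, both translated by $-t$. It is a Markov process driven by the users. MTR preserves compatibility, because each user takes its nearest free server. The \emph{empty start} is $C_0=\emptyset$ with $S_0$ Poisson.

Let $P$ be the Poisson law of the servers on $(0,\infty)\times\cY$. Let $L=\sum_{n\ge0}(dv\,\Lambda(du))^{\otimes n}/n!$, viewed as a measure on finite subsets of $(0,\infty)\times\cU$. It factorizes over disjoint regions, and on a region of finite mass $a$ it is $e^a$ times the Poisson law. For $g\ge0$,
\begin{equation}\label{eq:LP}
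\int L(dC)\int dv\,\Lambda(du)\;g\big(C\cup\{(v,u)\},(v,u)\big)=\int L(dC)\sum_{c\in C}g(C,c).
\end{equation}

\noindent{\bf Condition (A):} {\it There are measurable sets $\cY_1\subseteq\cY_2\subseteq\cdots$ of finite $M$-measure with union $\cY$ such that every set $\{y:\varphi(u,y)\le r\}$, $r<\infty$, lies in one of them, and}
\[
\int\exp F\big(S\cap(\R\times\cY_1)\big)\,P(dS)<\infty .
\]
When $|M|<\infty$ we may take all $\cY_k=\cY$, and the condition asks only that the normalizing constant below be finite. Under (A), each user almost surely has infinitely many servers at finite distance and finitely many within any given distance.

\subsection{Product form}
\begin{theorem}\label{th:product}
Assume $|\Lambda|<\infty$ and (A). Let $Z=\int e^{F}dP$ and
\begin{equation}\label{eq:pi}
\pi(dS,dC)=Z^{-1}\,\one\{S,C\text{ compatible}\}\,P(dS)\,L(dC).
\end{equation}
\begin{enumerate}
\item[(i)] $\pi$ is a probability measure, and its server marginal is $Z^{-1}e^{F(S)}P(dS)$.
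\item[(ii)] If $(S_0,C_0)$ has law $\pi$, then so does $(S_T,C_T)$ for every $T>0$. The completion points with abscissa in $(0,T]$ form a Poisson process of intensity $dv\,\Lambda(du)$, independent of $(S_T,C_T)$.
\item[(iii)] The empty start can be coupled with the stationary process so that their states and completion points agree beyond an almost surely finite abscissa.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given $S$, the compatible sets $C$ are the finite subsets of $\{(v,u):0<v<m(u;S)\}$. Their $L$-measure is $e^{F(S)}$.

(ii) Suppose first that $|M|<\infty$. Start from $\pi$ and run MTR across the slab of abscissae $(0,\delta]$. Without translating, let $S$ and $C$ be the resulting free servers and completion points beyond $\delta$. Let $O$ be the set of completion points in the slab. We compare the law of $(S,C,O)$ with
\[
\Gamma=\pi^\delta(dS,dC)\;e^{-|\Lambda|\delta}L(dO),
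\]
where $\pi^\delta$ is $\pi$ translated by $\delta$. Write $\Gamma_0$ for the restriction of $\Gamma$ to $\{O=\emptyset\}$. We compute the contributions of three disjoint events.

\emph{(a) The slab contains no user and no server.} The initial state is $(S,C\cup O)$. Since $\varphi\ge0$, the set $O$ is automatically compatible with $S$. The contribution is $e^{-|M|\delta}\,\Gamma$.

\emph{(b) The slab contains no user, no completion point, and exactly one server $(t,y)$.} The initial state is $(S\cup\{(t,y)\},C)$. It is compatible exactly when $(S,C)$ is compatible and $t>b_C(y)$. The contribution is
\begin{equation}\label{eq:b}
e^{-|M|\delta}\Big[\int_0^\delta\!\!\int\one\{t>b_C(y)\}\,M(dy)\,dt\Big]\,\Gamma_0 .
\end{equation}

\emph{(c) The slab contains exactly one user $(t,u)$, no completion point, and no server other than possibly the server $(x,y)$ that this user takes.} The initial state is $(S\cup\{(x,y)\},C_0)$, and $C=C_0\cup\{(v,u)\}$ with $v=x+\varphi(u,y)>\delta$. Apply the Mecke formula to the server taken. The variables $(S,C_0,t,u,x,y)$ then have measure
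\[
Z^{-1}e^{-(|M|+|\Lambda|)\delta}\,P^\delta(dS)\,L(dC_0)\,dt\,\Lambda(du)\,dx\,M(dy),
\]
where $P^\delta$ is the Poisson law beyond $\delta$ and $C_0$ lies beyond $\delta$. Besides $v>\delta$, the constraints are these:
\begin{itemize}
\item $S$ is compatible with $C_0$, and $x>b_{C_0}(y)$, because the initial state is compatible;
\item $x>t$, and $S$ is compatible with $\{(v,u)\}$, because the user chooses $(x,y)$.
\end{itemize}
Replace $x$ by $v$, which has Jacobian one, and apply \eqref{eq:LP}. The constraints on $S$ now say that $(S,C)$ is compatible. The remaining ones give the factor
\[
\sum_{(v,u)\in C}\one\big\{v-\varphi(u,y)>\max\big(t,\,b_{C\setminus\{(v,u)\}}(y)\big)\big\}.
\]
Only a maximizer in the definition of $b_C(y)$ can contribute. When $b_C(y)>t$ this maximizer is unique, outside a null set. So the factor is $\one\{t<b_C(y)\}$, and the contribution is
\begin{equation}\label{eq:c}
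e^{-|M|\delta}\Big[\int_0^\delta\!\!\int\one\{t<b_C(y)\}\,M(dy)\,dt\Big]\,\Gamma_0 .
\end{equation}

The brackets in \eqref{eq:b} and \eqref{eq:c} add up to $|M|\delta$, whatever $C$ is. Hence the law of $(S,C,O)$ dominates $\theta\,\Gamma$, where $\theta=e^{-|M|\delta}(1+|M|\delta\,\one\{O=\emptyset\})\le1$. Its total variation distance from $\Gamma$ is at most
\[
1-\int\theta\,d\Gamma=1-e^{-|M|\delta}\big(1+|M|\delta e^{-|\Lambda|\delta}\big)=O(\delta^2).
\]
Take $\delta=T/n$ and apply this to $n$ consecutive slabs. Markov kernels contract total variation, so the errors add. The joint law of $(S_T,C_T)$ and the completion points in $(0,T]$ is thus within $O(1/n)$ of the asserted product law. Let $n\to\infty$.

For general $M$, allow users to take only servers in $\R\times\cY_k$, and impose compatibility only with those servers. The other servers remain an independent Poisson process. The finite case proves (ii) for this system, with a stationary law $\pi_k$. The indicators defining $\pi_k$ decrease to the one in \eqref{eq:pi}, and the first is integrable by (A). So $\pi_k\to\pi$ in total variation. Under the unrestricted policy, the finitely many users in $(0,T]$ all take servers in some $\R\times\cY_k$. From that $k$ on, the restricted and unrestricted evolutions coincide. Thus (ii) passes to the limit.

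(iii) Under $\pi$ and given $C_0$, the servers are Poisson on $\{(x,y):x>\max(0,b_{C_0}(y))\}$. So take $S$ with law $P$, independent of $C_0$, and obtain $S_0$ by deleting the servers incompatible with $C_0$. Run the systems started from $(S_0,C_0)$ and $(S,\emptyset)$ with the same users.

Let $\tau$ be the first $t$ at which the stationary system has $C_t=\emptyset$. By Lemma~\ref{lem:mono}, the other system also has $C_\tau=\emptyset$. A server that was assigned, or initially deleted, has abscissa at most that of the corresponding completion point. So at $\tau$ all servers of $S$ beyond $\tau$ are free in both systems, and the systems agree from then on.

It remains to show $\tau<\infty$. Let $\xi_t$ be the largest abscissa in $C_t$, or $0$ if $C_t=\emptyset$. By stationarity, with probability at least $\P(\xi_0\le k)$ we have $\xi_n\le k$ for infinitely many integers $n$. At each such $n$, the conditional probability of no user in $(n,n+k]$, which forces $\tau\le n+k$, is $e^{-|\Lambda|k}$. L\'evy's zero--one law gives $\P(\tau<\infty)\ge\P(\xi_0\le k)$. Let $k\to\infty$.
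\end{proof}

\begin{remark}
Let $\cY=\{1,\ldots,n\}$ index parallel streets with server densities $\mu_j>0$. By (i), the positions $h_j>0$ of the first free servers have joint density proportional to
\[
\exp\Big(\int\min_j\,[h_j+\varphi(u,j)]\,\Lambda(du)-\sum_j\mu_jh_j\Big).
\]
For $n=1$ and $\varphi=0$ this is the exponential law of the M/M/1 sojourn time.
\end{remark}
\begin{remark}
Suppose $\cU$ and $\cY$ are finite and $\varphi\in\{0,\infty\}$. Integrate out the servers and the abscissae in \eqref{eq:pi}. The probability that $C$ has types $u_1,\ldots,u_n$, read from the right, is then $Z^{-1}\prod_k\Lambda(\{u_k\})/M\{y:\min_{i\le k}\varphi(u_i,y)=0\}$. This is the product form familiar from \cite{Gardner,AKRW}.
\end{remark}

\section{Unidirectional Poisson Matching in the Plane}\label{sec:plane}
We now consider the planar network with $0<\lambda<\mu$. Throughout,
\[
\varepsilon=\mu-\lambda,\qquad \nu=\mu/\varepsilon=\frac1{1-\rho},\qquad H=H_\nu,\qquad z(h)=z_\nu+\sqrt\varepsilon\,h .
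\]
\begin{theorem}\label{th:plane}
In the planar network with $0<\lambda<\mu$, the following hold.
\begin{enumerate}
\item[(i)] The request distance $D$ is finite and has the distribution \eqref{eq:main}. The displacement from a typical user to its server has density
\begin{equation}\label{eq:disp}
f(a,b)=(\mu-\lambda)\,\frac{H'(z(a))\,H'(z(a+|b|))}{H'(z_\nu)^2}\;e^{z_\nu^2-z(a+|b|)^2},\qquad a>0,\ b\in\R .
\end{equation}
\item[(ii)] Almost surely, $\eta$ assigns distinct servers to distinct users, and gives every user the nearest server not given to a user further left.
\item[(iii)] The completion points $r+(D(r),0)$, $r\in R$, form a Poisson process of density $\lambda$ in the plane.
\end{enumerate}
\end{theorem}

We first keep all servers but only the users with $|u|\le W$. Condition (A) holds with $\cY_k=[-kW,kW]$. Indeed, the first server in $(0,\infty)\times\cY_1$ has an exponential abscissa $X$ with rate $2W\mu$, this server alone gives $F\le2W\lambda(X+2W)$, and $\lambda<\mu$. By Theorem~\ref{th:product}, the free servers have the steady state law
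\begin{equation}\label{eq:PW}
P_W(dS)\propto\exp\Big(\lambda\int_{-W}^Wm(y)\,dy\Big)P(dS),\qquad m(y)=\min_{(x',y')\in S}\,[x'+|y-y'|].
\end{equation}
We call $m$ the \emph{distance profile}. We compute its law and then let $W\to\infty$.

\subsection{Distribution of the distance profile}
On $[-W,W]$ the profile is a positive path with slopes $\pm1$ and finitely many turning points. Each turning point is a peak or a valley. Write $(h_0,\sigma_0)$ and $(h_1,\sigma_1)$ for the height and slope at $-W$ and at $W$, and $N$ for the number of peaks. A path is specified by $\sigma_0$, $h_0$ and the ordered positions of its turning points. Densities of paths refer to Lebesgue measure in $h_0$ and these positions. Put
\[
\beta_+(h)=e^{-\mu h^2/2},\qquad \beta_-(h)=h\,e^{-\mu h^2/2}.
\]
\begin{lemma}\label{lem:profile}
Under $P_W$, the profile on $[-W,W]$ has density proportional to
\begin{equation}\label{eq:profile}
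\beta_{-\sigma_0}(h_0)\,(2\mu)^N\exp\Big(-\varepsilon\int_{-W}^Wm\Big)\,\beta_{\sigma_1}(h_1).
\end{equation}
\end{lemma}
\begin{proof}
We compute the density under $P$. Call a server \emph{active} if it attains $m(y)$ for some $|y|\le W$. The minimizing server changes exactly at the peaks, so there are $N+1$ active servers $(x_i,y_i)$, $0\le i\le N$, with $y_0<\cdots<y_N$. Each is a valley of the path, of height $x_i$ at position $y_i$, with two exceptions. If $\sigma_0=+$, then $y_0$ is anywhere in $(-W-h_0,-W)$. If $\sigma_1=-$, then $y_N$ is anywhere in $(W,W+h_1)$.

Such a tuple is the active set exactly when no other server lies in
\[
\bigcup_{|y|\le W}\{(x',y'):x'>0,\ x'+|y'-y|<m(y)\}.
\]
Since $m$ is $1$-Lipschitz, this region is $\{|y'|\le W,\ 0<x'<m(y')\}$ together with two triangles of areas $h_0^2/2$ and $h_1^2/2$. By the Mecke formula, the active servers have density
\[
\mu^{N+1}\exp\Big(-\mu\int_{-W}^Wm-\mu h_0^2/2-\mu h_1^2/2\Big).
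\]
If $p_i$ is the position of the $i$-th peak, then
\[
x_0=h_0-|y_0+W|,\qquad x_i=x_{i-1}+2p_i-y_{i-1}-y_i .
\]
So the change of variables from $(x_0,\ldots,x_N)$ to $(h_0,p_1,\ldots,p_N)$ has Jacobian $2^N$. Integrating out $y_0$ when $\sigma_0=+$ gives a factor $h_0$. Integrating out $y_N$ when $\sigma_1=-$ gives a factor $h_1$. The density of the path under $P$ is therefore
\[
\mu\,\beta_{-\sigma_0}(h_0)\,(2\mu)^Ne^{-\mu\int m}\,\beta_{\sigma_1}(h_1).
\]
Multiplying by the weight in \eqref{eq:PW} gives \eqref{eq:profile}.
\end{proof}

\subsection{The profile as a Markov process}
For $h\ge0$ and $z=z(h)$ define
\[
\psi_-(h)=e^{-z^2/2}H(z),\qquad \psi_+(h)=\sqrt\varepsilon\,e^{-z^2/2}H'(z),\qquad w(h)=\sqrt\varepsilon\,z=\sqrt\varepsilon\,z_\nu+\varepsilon h .
\]
By Lemma~\ref{lem:hermite}, $\psi_+$ and $\psi_-$ are positive, except for a simple zero of $\psi_-$ at $0$. Equation \eqref{eq:hermite} and $\nu\varepsilon=\mu$ give
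\begin{equation}\label{eq:psi}
\psi_+'=w\psi_+-2\mu\psi_-,\qquad -\psi_-'=w\psi_--\psi_+ .
\end{equation}
Let $X=(h,\sigma)$ be the Markov process on $(0,\infty)\times\{+,-\}$ in which $h$ moves with slope $\sigma$, and $\sigma$ changes sign at rate $q_\sigma(h)$, where
\[
q_+=2\mu\,\psi_-/\psi_+,\qquad q_-=\psi_+/\psi_- .
\]
The height never reaches $0$, because $q_-(h)\sim1/h$ there. The process does not explode, because $q_+$ is bounded on bounded sets and peaks alternate with valleys.

By \eqref{eq:psi}, along a piece of slope $\sigma$ the derivative of $\log\psi_\sigma(h)$ is $w-q_\sigma$. The probability of not turning on this piece is thus $e^{-\int w}$ times the ratio of the final to the initial value of $\psi_\sigma$. We multiply these probabilities and the rates at the turning points. A peak then contributes $\psi_+q_+/\psi_-=2\mu$, and a valley contributes $\psi_-q_-/\psi_+=1$. Given its initial state, $X$ therefore follows a path $m$ with density
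\begin{equation}\label{eq:Xpath}
(2\mu)^N\exp\Big(-\int w(m(y))\,dy\Big)\,\frac{\psi_{\sigma_1}(h_1)}{\psi_{\sigma_0}(h_0)} .
\end{equation}

Put $K(z)=e^{-z^2}\big(H'(z)^2-H(z)H''(z)\big)$. Using \eqref{eq:hermite} and its derivative $H'''=2zH''+(2-2\nu)H'$, we find $K'=-2e^{-z^2}HH'$. Hence
\begin{equation}\label{eq:K}
2\int_d^\infty\psi_+(h)\psi_-(h)\,dh=K(z(d)),\qquad K(z_\nu)=e^{-z_\nu^2}H'(z_\nu)^2 .
\end{equation}
So $p(h,\sigma)=\psi_+(h)\psi_-(h)/K(z_\nu)$ is a probability density on $(0,\infty)\times\{+,-\}$.

\begin{lemma}\label{lem:erg}
The density $p$ is stationary for $X$. From almost every initial state, the law of $X_t$ converges to $p$ in total variation.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:erg}.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $\ell>0$. As $W\to\infty$, the law under $P_W$ of the profile on $[-\ell,\ell]$ converges in total variation to the law of the height of the stationary process $X$ on $[-\ell,\ell]$.
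\end{lemma}
\begin{proof}
Let $\gamma(h,\sigma)=\beta_{-\sigma}(h)\psi_\sigma(h)$ and $g(h,\sigma)=\beta_\sigma(h)/\psi_\sigma(h)$. The function $\gamma$ is integrable, and we normalize it to a probability density. The function $g$ is positive and bounded. Near $0$ this holds because the zero of $\psi_-$ is simple. At infinity it holds because $\psi_\pm(h)=\exp(-\varepsilon h^2/2+O(h))$ and $\varepsilon<\mu$.

The exponents in \eqref{eq:profile} and \eqref{eq:Xpath} differ by a constant. So the profile is the process $X$ started from $\gamma$, run for length $2W$, and reweighted by $g(X_{2W})$. Let $Q_t$ be the transition operator of $X$. A function $G$ of the profile on $[-\ell,\ell]$, with $|G|\le1$, has expectation
\[
\frac{\E_\gamma\big[G(X_{[W-\ell,W+\ell]})\;Q_{W-\ell}\,g(X_{W+\ell})\big]}{\E_\gamma\,g(X_{2W})}.
\]
By Lemma~\ref{lem:erg}, the law of $X_{[W-\ell,W+\ell]}$ tends to the stationary one in total variation. Also $Q_tg\to\int gp>0$ boundedly and almost everywhere. The ratio therefore tends to the stationary expectation of $G$, uniformly in $G$.
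\end{proof}

\subsection{Request distance distribution}
\begin{proof}[Proof of Theorem~\ref{th:plane}]
(i) Let $A_{T,W}$ be the set of users in $[-T,T]\times[-W,W]$. As $T\to\infty$, the part of $V_0(A_{T,W},S)$ with positive abscissa decreases to a set $V^W$. By Theorem~\ref{th:product}(iii), $V^W$ has law $P_W$. As $W\to\infty$, $V^W$ decreases to the part of $V_0$ with positive abscissa. So $m(0;V^W)$ increases to $D$. By Lemma~\ref{lem:limit} and \eqref{eq:K},
\[
\P(D>d)=K(z(d))/K(z_\nu),
\]
which is \eqref{eq:main}. In particular $D<\infty$, so the server of $V^W$ nearest to the origin is eventually $\eta(0)$.

The nearest server is the first valley reached by walking downhill along the profile from $y=0$. On $\{m(0)<\ell\}$ it is determined by the profile on $[-\ell,\ell]$. By Lemma~\ref{lem:limit} we may compute its law from the stationary process $X$. For $b>0$, this server is at $(a,b)$ when $X$ is in state $(h,-)$ with $h=a+b$ and next turns at height $a$. The density of this event is
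\[
p(h,-)\cdot e^{-\int_a^hw}\,\frac{\psi_-(a)}{\psi_-(h)}\cdot q_-(a)
=\frac{\psi_+(h)\,\psi_+(a)}{K(z_\nu)}\,e^{-(z(h)^2-z(a)^2)/2}.
\]
This equals \eqref{eq:disp}. The case $b<0$ follows by reflection.

(ii) By (i) and the Mecke formula, almost surely every user has $D(r)<\infty$. Any two users receive their limiting servers once $A$ is large, so $\eta$ is injective on $R$. By the Mecke formula and translation invariance, $\eta(R)$ has density $\lambda$.

Call a server \emph{used} if it is assigned for some finite set of users $A$. By Lemma~\ref{lem:mono} it is then assigned for all larger finite sets. Let $\alpha$ be the density of used servers. Let $\alpha_k$ be the density of servers $s$ that are assigned when $A$ is the set of users in $s+[-k,k]^2$, so that $\alpha_k\uparrow\alpha$. Now take $A=R\cap[0,\ell]^2$ with $\ell>2k$. Lemma~\ref{lem:mono} and counting users give
\begin{equation}\label{eq:count}
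\alpha_k(\ell-2k)^2\le\E\,\#\{\text{servers in }[0,\ell]^2\text{ assigned to users of }A\}\le\lambda\ell^2 .
\end{equation}
Thus $\alpha\le\lambda$. Every server in $\eta(R)$ is used, so $\alpha=\lambda$ and almost surely the used servers are exactly $\eta(R)$. The server $\eta(r)$ is assigned to $r$ for all large $A$. So $V_t$ is the complement in $S$ of the servers that $\eta$ gives to users left of $t$. This proves (ii).

(iii) By Theorem~\ref{th:product}(ii) and (iii), for integers $W$ we can choose $T_W>W$ increasing so fast that the following holds. The completion points $C^W$ produced by $A_{T_W,W}$, restricted to $[-W,W]^2$, are within $1/W$ of Poisson in total variation. Let $C$ be the set of completion points of $\eta$, and fix a bounded rectangle $B$ of area $|B|$. By the Mecke formula, $\E\,\#(C\cap B)=\lambda|B|$.

Each user's completion point is eventually constant, so $C\cap B\subseteq C^W\cap B$ for all large $W$. Hence $\#(C\cap B)$ is stochastically at most Poisson with mean $\lambda|B|$. The means agree, so it has that law. Consequently $\E\,[e^{-\#(C\cap B)}-e^{-\#(C^W\cap B)}]\to0$. Together with the inclusion, this gives $\P(C\cap B\ne C^W\cap B)\to0$. So $C\cap B$ is Poisson.
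\end{proof}

\begin{remark}
As $\lambda\to0$ we have $H(z)\to2z$, and \eqref{eq:main} becomes $e^{-\mu d^2}$. This is the probability that the triangle of points within distance $d$ of the user contains no server. At every load, \eqref{eq:disp} gives $f(0+,0)=\mu-\lambda$, which is the density of servers that are never used.
\end{remark}

\section{Discussion of the Planar Network}\label{sec:disc}
\subsection{Heavy traffic limit}
Let $\Ai$ be the Airy function and $a_1=-2.3381\ldots$ its largest zero.
\begin{theorem}\label{th:heavy}
In the planar network, fix $\mu$ and let $\rho\uparrow1$. Then $\sqrt{2\mu}\,(1-\rho)^{1/3}D$ converges in distribution to the law with density $\Ai(a_1+r)^2/\Ai'(a_1)^2$, $r>0$, and
\[
\E[D]\sim\frac{\sqrt2\,|a_1|}{3}\,\mu^{-1/2}(1-\rho)^{-1/3}.
\]
If $\rho\ge1$, then $D=\infty$ almost surely.
\end{theorem}
\begin{proof}
Let $\Psi(z)=e^{-z^2/2}H(z)$. By \eqref{eq:hermite},
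\begin{equation}\label{eq:osc}
\Psi''=(z^2-2\nu-1)\Psi,\qquad K=\Psi'^2+(2\nu-z^2)\Psi^2 .
\end{equation}
Put $\zeta=\sqrt{2\nu+1}$, $\kappa=(2\zeta)^{1/3}$ and $\chi(t)=\Psi(\zeta+t/\kappa)/\Psi(\zeta)$. Then $\chi''=(t+\kappa^{-4}t^2)\chi$. On $[0,\infty)$ the function $\chi$ is positive by Lemma~\ref{lem:hermite}. It is therefore convex there and decreases from $1$ to $0$. On $[0,1]$ both $\chi$ and $\chi''$ are bounded uniformly in $\nu$, and hence so is $\chi'(0)$.

Let $\nu\to\infty$ along a sequence on which $\chi'(0)$ converges. Then $\chi$ converges in $C^1$ on compact subsets of $\R$ to a solution of $\chi''=t\chi$ that is bounded on $[0,\infty)$ and equals $1$ at $0$. This solution is $\Ai/\Ai(0)$, so the convergence holds without passing to subsequences. Since $a_1$ is a simple zero, the largest zero $t_\nu=\kappa(z_\nu-\zeta)$ of $\chi$ tends to $a_1$. By \eqref{eq:main} and \eqref{eq:osc},
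\[
\P(\kappa\sqrt\varepsilon\,D>r)=\frac{k(t_\nu+r)}{k(t_\nu)},\qquad k(t)=\chi'(t)^2-(t+\kappa^{-4}t^2+\kappa^{-2})\chi(t)^2 .
\]
The ratio tends to $J(a_1+r)/\Ai'(a_1)^2$, where $J(t)=\Ai'(t)^2-t\Ai(t)^2$. We have $J'=-\Ai^2$ and $\kappa\sqrt\varepsilon\sim\sqrt{2\mu}\,(1-\rho)^{1/3}$. This gives the limit law.

For $t\ge1$ we have $\chi''\ge\chi$, so $\chi(t)\le e^{1-t}$ by the maximum principle. For $t\ge2$, convexity then gives $k(t)\le\chi'(t)^2\le\chi(t-1)^2\le e^{4-2t}$. So the means converge as well. An antiderivative of $J$ is $\frac23tJ+\frac13\Ai\Ai'$, and hence the limit law has mean $\frac23|a_1|$.

Finally, Lemma~\ref{lem:mono} and thinning of the users show that $D$ is stochastically increasing in $\lambda$. Since $D\to\infty$ in probability as $\rho\uparrow1$, it is infinite for $\rho\ge1$.
\end{proof}
Thus, in heavy traffic, halving the spare capacity $1-\rho$ doubles the mean request distance on a line, but multiplies it by only about $2^{1/3}$ in the plane.

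\subsection{Finite networks}
The construction in Section~\ref{sub:policy} confines the users to finite sets while keeping all servers. Confining the servers too gives the same limit.
\begin{theorem}\label{th:finite}
Place $n$ users and $n'$ unit-capacity servers independently and uniformly in the unit square, and run MTR with Manhattan distance. Suppose $n'\to\infty$ and $n/n'\to\rho\in(0,1)$. For each $d\ge0$, the fraction of users with request distance greater than $d/\sqrt{n'}$, unserved users included, converges in probability to the right side of \eqref{eq:main} with $\mu=1$ and $\lambda=\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\subsection{Heterogeneous server capacities}\label{sub:cap}
With general capacities, MTR gives each user the nearest server with spare capacity. We define $D$ as the limit in law of the request distance of a user added at the origin, when the other users are confined to rectangles increasing to the plane.
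\begin{corollary}\label{cor:cap}
In the planar network, let the capacities be independent and geometric on $\{1,2,\ldots\}$ with mean $c$, and let $0<\lambda<c\mu$. Then \eqref{eq:main} holds with $\lambda$ replaced by $\lambda/c$ throughout.
\end{corollary}
\begin{proof}
By memorylessness, the allocation has the same law as the one in which each user independently exhausts its server with probability $1/c$. The users who do so form a Poisson process of density $\lambda/c$ and follow unit-capacity MTR. The other users do not change the set of available servers. Now apply Theorem~\ref{th:plane}.
\end{proof}

\section{Conclusion}\label{sec:con}
For Poisson users and servers, the exact solvability of MTR comes from the additive form of the distance and is not confined to a line. Recording a request by its completion point gives a product form for any cross cost, under the hypotheses of Theorem~\ref{th:product}. For Manhattan distance in the plane, the product form leads to the Hermite law \eqref{eq:main}, which takes the place of the exponential law of the M/M/1 queue. We have not obtained exact planar laws for fixed capacities greater than one, for non-Poisson servers, or for the unidirectional Gale--Shapley policy.

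\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:hermite}}\label{app:hermite}
Equation \eqref{eq:hermite} gives $\big(e^{-z^2}(zH'-H)\big)'=-2(\nu-1)ze^{-z^2}H$. Integrating,
\[
H(0)=-2(\nu-1)\int_0^\infty ze^{-z^2}H(z)\,dz .
\]
If $H$ were positive on $(0,\infty)$, this would give $H(0)<0$, contradicting continuity. Since $H$ is positive for large $z$, it has a largest zero $z_\nu>0$.

Suppose $z_\nu\ge\sqrt{2\nu+1}$. By the first identity in \eqref{eq:osc}, $e^{-z^2/2}H$ would be positive and convex on $(z_\nu,\infty)$ and would vanish at both ends. This is impossible.

Next, $(e^{-z^2}H')'=-2\nu e^{-z^2}H$. Hence $e^{-z^2}H'(z)=2\nu\int_z^\infty e^{-t^2}H(t)\,dt>0$ for $z\ge z_\nu$. Finally, $z_\nu$ is a simple zero and is locally bounded in $\nu$, and $H_\nu(z)$ is jointly continuous. So $z_\nu$ is continuous in $\nu$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:erg}}\label{app:erg}
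By \eqref{eq:Xpath}, when $X$ starts from $p$ its path has density
\[
K(z_\nu)^{-1}\,\psi_{-\sigma_0}(h_0)\,(2\mu)^Ne^{-\int w(m)}\,\psi_{\sigma_1}(h_1).
\]
Reversing the path exchanges $(h_0,-\sigma_0)$ and $(h_1,\sigma_1)$, and so preserves this density. It also preserves the reference measure, since $h_1-h_0$ depends only on $\sigma_0$ and the turning positions. Hence $(h_1,-\sigma_1)$ has density $p$. As $p$ does not depend on the slope, it is stationary.

Let $o=(1,+)$. The rates are positive and continuous on $(0,\infty)$, so $o$ is reached with positive probability from every state. Let $B_k$ be the set of states from which this probability is at least $1/k$. With probability at least $p(B_k)$, the stationary process lies in $B_k$ at infinitely many integer times. On that event it visits $o$ at arbitrarily large times, by L\'evy's zero--one law. Since $p(B_k)\to1$, the process reaches $o$ almost surely from almost every state. By the strong Markov property it also returns almost surely from $o$.

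The visits to $o$ are regeneration times. The length of a cycle is twice the total length of its descending pieces. It has a density because the turning positions have a joint density. Its mean is finite by the elementary renewal theorem, because the stationary process visits $o$ at a positive rate. A regenerative process with almost surely finite delay, whose cycle length has a density and finite mean, converges in total variation to a limit that does not depend on the delay \cite[Sec.~VI.1]{Asmussen}. This limit must be the stationary law $p$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:finite}}\label{app:finite}
We first treat Poisson users and servers with densities $\lambda<\mu$. Let $Q=[0,\ell]^2$ and $A=R\cap Q$. We compare two systems with users $A$. System I has all servers $S$, and system II has only $S\cap Q$. By Lemma~\ref{lem:mono}, their free sets satisfy $V^{\rm II}_t\subseteq V^{\rm I}_t$.

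\subsubsection{Few servers are used in only one system}
Call a server of $Q$ \emph{discordant} if it is never assigned in I but is assigned in II. By \eqref{eq:count} and $\alpha=\lambda$, the expected number of servers of $Q$ left free in I is $(\mu-\lambda)\ell^2+o(\ell^2)$. The servers left free in II are a subset of these, and their expected number is at least $(\mu-\lambda)\ell^2$. So the expected number of discordant servers is $o(\ell^2)$.

\subsubsection{Few users receive different servers}
Fix $0<k<j$ and a point $p=(t,u)\in Q$. Let $E_p$ be the event that some server $s\in Q$ within distance $k$ of $p$ belongs to $V^{\rm I}_t\setminus V^{\rm II}_t$. Let $E'_p$ be the event that some discordant server is within distance $k$ of $p$. The previous step gives $\int_Q\P(E'_p)\,dp=o(\ell^2)$.

Let $B=[t,t+k]\times[u-j,u+j]$. Let $G_p$ be the event that every user $r=(t',u')\in R$ with $t\le t'\le t+k$ and $|u'-u|>j$ satisfies $D(r)<|u'-u|-k$. By the Mecke formula,
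\[
\P(G_p^c)\le e_j:=2\lambda k\int_j^\infty\P(D\ge x-k)\,dx .
\]
Since $\E[D]<\infty$ by \eqref{eq:main}, $e_j\to0$ as $j\to\infty$.

Suppose $E_p\cap G_p$ occurs, with $s$ as in the definition of $E_p$, and delete all users in $B$. This does not change $V^{\rm I}_t$ or $V^{\rm II}_t$. By Lemma~\ref{lem:mono}, the request distance in I of each remaining user $r$ is at most the original $D(r)$. So, by $G_p$, no remaining user with abscissa in $[t,t+k]$ takes $s$ in I. Later users lie to the right of $s$ and cannot take it. Thus $s$ is discordant after the deletion, and $E'_p$ occurs.

The configuration after the deletion has the original law conditioned on $B$ containing no user, an event of probability $e^{-2\lambda kj}$. Therefore
\[
\P(E_p)\le e_j+e^{2\lambda kj}\,\P(E'_p).
\]
Integrate over $Q$, let $\ell\to\infty$, and then let $j\to\infty$. We obtain $\int_Q\P(E_p)\,dp=o(\ell^2)$ for every $k$.

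If the server that a user $r$ takes in I is still free in II, then $r$ takes it in II as well. So if $r$ receives different servers, one of three things holds: $D(r)>k$, or $r$ is within $k$ of the boundary of $Q$, or $E_r$ occurs. By the Mecke formula, the expected number of such users is at most $\lambda\ell^2\,\P(D>k)+o(\ell^2)$. As $k$ is arbitrary, it is $o(\ell^2)$.

\subsubsection{The empirical distribution}
Suppose $r+[-k,k]^2\subseteq Q$. The request distance of $r$ in I then lies between $D(r)$ and the distance obtained using only the users in $r+[-k,k]^2$. These two agree with probability tending to one as $k\to\infty$. Together with the previous step, this shows that the expected number of users whose request distance in II differs from $D(r)$ is $o(\ell^2)$. The mean ergodic theorem for Poisson processes now gives
\begin{equation}\label{eq:poissonsquare}
\ell^{-2}\,\#\{\text{users with request distance}>d\text{ in II}\}\longrightarrow\lambda\,\P(D>d)\quad\text{in probability}.
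\end{equation}

\subsubsection{Fixed numbers of points}
Rescale the unit square to side $\ell=\sqrt{n'}$ and fix a small $\delta>0$. We can couple the points with Poisson processes so that, with probability tending to one, two pairs of inclusions hold. The $n$ users contain a Poisson process of density $\rho-\delta$ and are contained in one of density $\rho+\delta$. The $n'$ servers lie in the same way between densities $1-\delta$ and $1+\delta$.

By Lemma~\ref{lem:mono}, the number of users with request distance greater than $d$ then lies between the corresponding numbers for $(\lambda,\mu)=(\rho-\delta,1+\delta)$ and $(\rho+\delta,1-\delta)$. Apply \eqref{eq:poissonsquare} to both. By Lemma~\ref{lem:hermite}, the right side of \eqref{eq:main} is continuous in $(\lambda,\mu)$. Letting $\delta\to0$ completes the proof.\hfill$\square$

\end{document}
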